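# EXACT CONSTANTS AND COHORT-ADAPTIVE LAWS FOR HONEST UNCERTAINTY IN REPEATED EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator can afford $n=M+t$ of the binary outcomes on a grid of $M$ tasks and $L$ runs, and must report an interval that covers the grid mean for every possible grid. The optimal expected width has been known only on pure cohorts, whose runs agree within each task, and only up to factors depending on $L$ and the error level $\alpha$. We remove both limitations. First, we determine the optimal width up to numerical constants at every level of prevalence and within-task variance, for all $L\ge2$, $\alpha\le1/5$ and budgets up to two thirds of a census. One two-round policy, which audits only the rarer label, attains this law on all classes at once. Every design chosen in advance can be worse by a power of $M$. Second, we find the exact leading constants of the pure-cohort laws when $t=o(M)$. If every task must be observed and $t\to\infty$, the width is asymptotic to $\gamma_\alpha\sqrt{2(L-1)/(LMt)}$, where $\gamma_\alpha$ is explicit and $\gamma_{.05}\approx1.518$. If tasks may be omitted, the constant is the value of a Poisson–Gaussian optimization problem, and the known rate holds precisely when $\alpha<1/2$.

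## 1 INTRODUCTION

A repeated run is the only direct evidence that a task behaves consistently. Anonymous (2026) quantified how much of this evidence an honest interval needs. For fixed $L\ge3$ and $\alpha\le1/12$, and $0\le t\le M$, the optimal expected width on the worst pure cohort has order $[M(t+1)]^{-1/2}$ under task coverage and $[M(t+\sqrt M)]^{-1/2}$ under omission. Uniformly random audits attain both orders. That paper leaves the constants and the near-pure rates open.

The worst pure cohort can be a poor guide to design. Suppose that one run on each of 10,000 tasks produces 100 failures, with $L=5$ and 100 runs left to spend. Perhaps 100 tasks always fail, or perhaps 500 tasks each fail once in five runs. Under the second explanation, a uniform audit sees no disagreement with probability about 0.13. Rerunning the 100 failed tasks separates the two explanations at once.

Our question is: *what width is optimal when prevalence, within-task variation and confidence all vary, and what are the constants in the pure-cohort laws?*

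We give three results:

- a minimax law, with numerical constants, that contains both earlier rates and is attained by a single policy that knows nothing about the cohort (Theorem 1);
- the corresponding law for designs fixed in advance, which shows a loss of order $M^{1/4}$ under coverage and $M^{1/6}$ under omission (Theorem 2); and
- exact first-order asymptotics of both pure-cohort widths, over all adaptive policies and uniformly in $L$ (Theorem 3 and Proposition 4).

## 2 RELATED WORK

**Hard-budget certification.** The closest results are Theorems 3 and 4 of Anonymous (2026), which also appear in Cheng et al. (2026). We adopt their model and reuse several of their devices: disagreement audits, the Maclaurin bound for random subsets, the late-event reduction, the single-positive alternative, and the comparison of a pure prior with a nearly pure one, split by the number of omitted tasks. They use a one-flip prior and a fourth-moment bound. We use a beta–Bernoulli prior within each task, a classical finite-population model (Ericson, 1969), and show that it loses nothing to first order.

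**Adaptive replication and variance adaptation.** Lee & Valiant (2021) estimate the fraction of positively biased coins by concentrating flips on coins that appear to be of the rare type. They assume a bias gap and obtain a logarithmic advantage over nonadaptive sampling. Choosing a second measurement according to the first is also standard in diagnostic studies (Katki et al., 2012). Our audit follows this principle, with no gap assumption and with the aim of certifying a variance. Inserting an estimated variance into Bernstein's inequality follows Maurer & Pontil (2009). Ye (2026) gives variance-adaptive regions for a fixed benchmark with equally many runs per task.

**Expected length under honesty.** Minimizing expected length at favorable parameters, subject to coverage everywhere, goes back to Pratt (1961). Low (1997) and Cai & Low (2004) develop the nonparametric theory, and Evans et al. (2005) treat minimax expected measure. Our limit problem is of this type, with the sampling design as a further decision.

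Table 1: Scope of the earlier laws and of ours.

| Result | Cohorts | $L$ and $\alpha$ | Budget | Precision |
|---|---|---|---|---|
| Anonymous (2026) | Pure | Fixed $L\ge3$, fixed $\alpha\le1/12$ | $M\le n\le2M$ | Factors depending on $\alpha,L$ |
| Theorems 1, 2 | Any prevalence and variance bounds | All $L\ge2$, all $\alpha\le1/5$ | $n\le2ML/3$ | Numerical factors |
| Theorem 3 | Pure | All $L\ge2$, fixed $\alpha$ | $0\le t=o(M)$ | Leading constant |

## 3 THE FIXED-COHORT PROBLEM

A cohort $\mathcal C$ has $N=ML$ paths. Each runs until a decisive event or for $K$ steps, at unit cost per step. Its label $Y_{ir}$ is one if no event occurs and zero otherwise. A randomized policy may advance paths in any adaptive order, at total cost at most $nK$ on every realization. Put $t=n-M$, which may be negative, and

$$p_i=\frac1L\sum_rY_{ir},\qquad \theta=\frac1M\sum_ip_i,\qquad \sigma^2=\theta(1-\theta),\qquad v=\frac1M\sum_ip_i(1-p_i)\le\sigma^2 .$$

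A possibly randomized closed interval $I\subseteq[0,1]$ is *honest* if $\mathbb P_{\mathcal C}(\theta\in I)\ge1-\alpha$ for every cohort. Write $\ell=\log(1/\alpha)$.

Set $\omega=0$ if the policy must reveal a label in every task, which requires $n\ge M$. Set $\omega=1$ if it may omit tasks. Define

$$W_\omega(a,b)=\inf_{\text{policy, honest }I}\ \sup_{\mathcal C:\ \sigma^2\le a,\ v\le b}\mathbb E_{\mathcal C}|I| .$$

The class restricts only where width is measured; coverage is required everywhere. The earlier theorems concern $W_\omega(1/4,0)$. Let $W^{\rm fix}_\omega$ be the same quantity for *fixed* designs, which choose the paths to complete, possibly at random, before seeing any outcome.

**Reduction to label queries.** Any $n$ labels are affordable. Conversely, each label array is realized by a cohort whose events occur only at step $K$. There each label costs $K$ and unfinished paths reveal nothing (Anonymous, 2026). We may therefore assume that a policy adaptively queries at most $n$ labels.

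## 4 SHARP WIDTH LAWS

For $\zeta>0$, let

$$\delta_\omega(\zeta)=\max\{y\in[0,1]:\ y(t+\omega My)\le\zeta\}.\tag{1}$$

Thus $\delta_0(\zeta)=\min\{1,\zeta/t\}$. For $t\ge0$, $\delta_1(\zeta)$ is within a factor two of $\min\{1,\zeta/(t+\sqrt{M\zeta})\}$. Put

$$\mathcal R(a,b,\delta)=\min\Big\{1,\ \sqrt{\frac{(b+a\delta)\,\ell}{n}}+\frac{\ell}{n}\Big\}.$$

The symbols $\asymp,\lesssim,\gtrsim$ hide only numerical constants.

**Theorem 1** (Cohort-adaptive law). *Let $L\ge2$, $0<\alpha\le1/5$, $1\le n\le2N/3$, $0<a\le1/4$ and $0\le b\le a$, with $n\ge M$ if $\omega=0$. Then*

$$W_\omega(a,b)\asymp\mathcal R\big(a,b,\delta_\omega(\ell)\big).$$

*One honest two-round procedure, depending only on $M,L,n,\alpha,\omega$, satisfies $\mathbb E_{\mathcal C}|I|\lesssim\mathcal R(\sigma^2,v,\delta_\omega(\ell))$ on every cohort.*

Certification therefore adds $\delta\sigma^2$ to the within-task variance. For $L\ge3$, $0\le t\le M$ and $\ell\le M$, the pure class gives

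$$W_0(\tfrac14,0)\asymp\frac{\ell}{\sqrt{M(t+\ell)}},\qquad W_1(\tfrac14,0)\asymp\frac{\ell}{\sqrt{M(t+\sqrt{M\ell})}} .$$

These are the earlier laws, now with the correct dependence on $\alpha$ and none on $L$. They persist on near-pure cohorts exactly as long as $b=O(\delta_\omega(\ell))$.

**Theorem 2** (The price of a fixed design). *Under the assumptions of Theorem 1,*

$$W^{\rm fix}_\omega(a,b)\asymp\mathcal R\big(a,b,\delta_\omega(\ell/a)\big).$$

The fixed design may know $a$ and $b$, and it still loses. Take $b=0$ and $\alpha$ fixed. Under coverage, with $t=\lceil M^{1/2}\rceil$ and $a=M^{-1/2}$, the adaptive and fixed widths have orders $M^{-1}$ and $M^{-3/4}$. Under omission, with $t=\lceil M^{2/3}\rceil$ and $a=M^{-1/3}$, they have orders $M^{-1}$ and $M^{-5/6}$.

**What are the constants?** Let $Z$ be standard normal and $\Psi(x)=\mathbb P(|Z|>x)$. Define

$$\gamma_\alpha=\max_{x\ge0:\ \Psi(x)\ge\alpha}x\sqrt{\log\{\Psi(x)/\alpha\}},$$

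$$\Gamma_\alpha(\tau)=\inf\Big\{\mathbb ER:\ \ \mathbb E\Big[e^{-y(\tau+S)}\,\Psi\Big(\frac{R}{\sqrt{y+S}}\Big)\Big]\le\alpha\ \text{ for all }y>0\Big\}.\tag{2}$$

The infimum is over pairs $(S,R)$ of nonnegative random variables. After scaling, $S$ is the number of omitted tasks, $R$ is the reported width, and $y$ is the hidden within-task variance. The exponential is the chance of seeing no disagreement, and $\Psi$ is the chance of then missing the target.

**Theorem 3** (Exact pure-cohort constants). *Fix $\alpha\in(0,1)$. Let $M\to\infty$ with $0\le t=o(M)$, and let $L\ge2$ and $K$ vary arbitrarily. Put $m=\sqrt{2M(L-1)/L}$.*

*(a) If $t\to\infty$, then*
$$W_0(\tfrac14,0)=(1+o(1))\,\gamma_\alpha\sqrt{\frac{2(L-1)}{LMt}} .$$

*(b) If $\alpha<1/2$, then*
$$W_1(\tfrac14,0)=(1+o(1))\,\frac{\sqrt m}{M}\,\Gamma_\alpha(t/m).$$
*If $\alpha\ge1/2$, then $W_1(\tfrac14,0)=o\big([M(t+\sqrt M)]^{-1/2}\big)$.*

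*Fixed designs attain these asymptotics.*

At $\alpha=.05$ and $L=5$, part (a) gives $\sqrt{Mt}\,W_0\to1.92$, to two decimals. The bounds in Appendix K of Anonymous (2026) locate this number only between about $0.0005$ and $7.19$.

**Proposition 4** (The omission constant).

*(i) For each $\alpha<1/2$, $\sqrt{1+\tau}\,\Gamma_\alpha(\tau)$ is bounded away from zero and infinity on $\tau\ge0$. For $\alpha\ge1/2$, $\Gamma_\alpha\equiv0$.*

*(ii) For $\alpha<1/2$, $\sqrt\tau\,\Gamma_\alpha(\tau)\to(1-\alpha)\gamma_{\alpha/(1-\alpha)}$ as $\tau\to\infty$.*

*(iii) For each $\nu\ge0$, as $\alpha\to0$,*
$$\ell^{-3/4}\,\Gamma_\alpha(\nu\sqrt\ell)\to\phi(\nu):=\min_{q\ge\nu,\ q>0}\frac{1+q(q-\nu)}{\sqrt{2q}} .$$
*The minimizer is $q=\max\{\nu,(\nu+\sqrt{\nu^2+12})/6\}$. In particular $\phi(0)=2^{3/2}3^{-3/4}$.*

In (iii), $q-\nu$ is the scaled omission count. Hence, at high confidence, omission improves the leading term exactly below the threshold $t=\sqrt{M\ell(L-1)/L}$.

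By (ii), at fixed $\alpha<1/2$ omission strictly lowers the constant even when $\sqrt M\ll t\ll M$, where the two rates agree. At $\alpha=.05$ it replaces $1.518$ by $1.412$. This gain comes from omitting many tasks with probability close to $\alpha$ and then reporting nearly a point. It exploits unconditional coverage and is not a practical recommendation.

**Proof mechanism.** For two independent draws from one task, the patterns $(1,0)$ and $(0,1)$ are equally likely. Auditing either first-label group therefore estimates all of $v$, and the smaller group is cheaper. In the converse, the beta–Bernoulli prior makes the second draw of a task the one most likely to reveal a first disagreement. This bounds the likelihood ratio on every adaptive transcript, and the posterior variance is explicit. Appendices A–E contain all proofs.

## 5 A BUDGET-FEASIBLE MINORITY AUDIT

Suppose first that $n\le2M$. Put $\delta=\delta_\omega(\ell)$ and $x=\log(9/\alpha)$. Let

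$$s=\begin{cases}\lfloor\omega M\delta\rfloor,&\delta\le1/2,\\ \max\{0,M-n\},&\delta>1/2,\end{cases}\qquad h=M-s,\qquad q=n-h,\qquad j=\min\{s,h\}.$$

**First round.** Choose a uniform set $H$ of $h$ tasks and one uniform label $X_i$ in each. Let $\widehat\theta$ be the mean of these labels. Let $k$ be the count of the rarer label value, taking the value one in a tie. Let $A$ be the set of $k$ tasks showing it.

**Second round.** Choose $q'=\min\{q,|A|\}$ tasks uniformly from $A$. In each, query an independent uniform position, which may repeat the first. Let $d$ count the disagreements.

**Interval.** Set $\widehat D=\min\{k,\,2|A|(d+x)/q'\}$, with $\widehat D=k$ if $q'=0$. Report the part of

$$\widehat\theta\pm\frac1h\Big\{2\sqrt{x(\widehat D+x)}+2\sqrt{xj(k+x)/h}+\frac{4x}3\Big\}\tag{3}$$

that lies in $[0,1]$.

**Variants.** The fixed design for Theorem 2 uses $\delta=\delta_\omega(\ell/a)$ and $A=H$, with $k$ defined as before. If $n>2M$, list every task $\lfloor n/(2M)\rfloor$ times to obtain $M'$ virtual tasks, and run the $\omega=0$ procedure on them with budget $2M'$.

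## 6 CONCLUSION

The two pure-cohort rates are special cases of one law, in which honesty adds $\delta\sigma^2$ to the within-task variance. When one outcome is rare, attaining this law can require audits that respond to the first-round labels. Over the whole pure class, in the regimes of Theorem 3, adaptivity does not even improve the leading constant.

Theorems 1 and 2 are minimax statements over the classes $\{\sigma^2\le a,\ v\le b\}$, and their numerical constants are not optimized. We do not treat budgets above $2N/3$. Nor do we find exact constants for $t$ proportional to $M$, or for bounded $t$ under task coverage.

## SUPPLEMENTARY MATERIAL (APPENDIX)

## A PROBABILISTIC TOOLS

### A.1 Concentration and spread

**(F1)** Bernstein's inequality: a sum of independent centered variables bounded by one, with total variance at most $V$, exceeds $\sqrt{2xV}+2x/3$ in absolute value with probability at most $2e^{-x}$. By Theorem 4 of Hoeffding (1963), the exponential moments of a sum drawn without replacement are at most those with replacement. The bound therefore also holds for such sums, with $V$ computed with replacement.

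**(F2)** Let $B$ be the sum of independent, possibly degenerate, Bernoulli variables over an independent uniform index set of fixed size $r$. Then
$$\mathbb P\{\mathbb EB>2(B+x)\}\le e^{-x}.$$
Indeed, Maclaurin's inequality gives $\mathbb Ee^{-B}\le\{1-(1-e^{-1})\mathbb EB/r\}^r\le e^{-\mathbb EB/2}$, and Markov's inequality finishes the proof.

**(F3)** Let $\Sigma=\sum_iU_i$ have independent summands and variance $V$. Goldstein (2010, Theorem 1.1) bounds the $L^1$ distance between the distribution functions of $(\Sigma-\mathbb E\Sigma)/\sqrt V$ and $Z$ by $V^{-3/2}\sum_i\mathbb E|U_i-\mathbb EU_i|^3$. If $|U_i-\mathbb EU_i|\le\beta$ for all $i$, the quantile coupling therefore gives
$$\mathbb E|\Sigma-\mathbb E\Sigma-\sqrt VZ|\le\beta .$$
This also holds trivially when $V=0$.

**Lemma 5** (Spread). *Put $C_0=10^6$ and $c_0=1/200$. Let $\ell\ge1$, and let $\Sigma$ be a sum of independent $[0,1]$-valued variables with total variance $V\ge C_0\ell$. Every interval $J$ with $|J|\le c_0\sqrt{V\ell}$ satisfies $\mathbb P(\Sigma\notin J)\ge e^{-\ell/10}$.*

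*Proof.* If $\ell\le40$, (F3) and Markov's inequality give
$$\mathbb P(\Sigma\in J)\le\frac1{20}+\frac{|J|+40}{\sqrt{2\pi V}}<0.08<1-e^{-1/10}.$$

Otherwise let $k=\lfloor\ell/20\rfloor\ge\ell/40$. Each summand has variance at most $1/4\le V/(2k)$. Form $k-1$ groups greedily, closing each when its variance reaches $V/(2k)$, and put the remaining summands in a last group. A closed group has variance at most $V/k$, so every group has variance $V'\ge V/(2k)\ge10C_0$.

By (F3), a centered group sum is at least $\sqrt{V'}/4$ with probability at least $\mathbb P(Z\ge1/2)-4/\sqrt{V'}\ge1/4$. The same holds for its negative. Hence each of the two events $\pm(\Sigma-\mathbb E\Sigma)\ge\sqrt{kV/32}$ has probability at least $4^{-k}\ge e^{-\ell/10}$. Since $\sqrt{kV/32}>c_0\sqrt{V\ell}$, one of them is disjoint from $\{\Sigma\in J\}$. □

### A.2 Transcripts and urn priors

The transcript $\mathcal T$ consists of the random seed and the queried positions and labels. It determines $I$. Given the seed, a particular transcript occurs exactly when its positions carry its labels. Consequently, likelihood ratios between priors depend only on those labels, and groups of labels that are independent under a prior stay independent given $\mathcal T$.

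Let $r_i$ count the distinct labels revealed in task $i$, and let $z=\#\{i:r_i=0\}$. The budget gives

$$\sum_i(r_i-1)_+\le t+z.\tag{4}$$

Under the prior $\mathsf U(\mu,\xi)$, each task independently draws a success probability from $\mathrm{Beta}(\xi\mu,\xi(1-\mu))$ and then $L$ independent labels with that probability. Under $\mathsf U(\mu,0)$, tasks are pure with independent Bernoulli$(\mu)$ bits.

Suppose a task has shown $r$ labels, of which $k$ are ones. Its next label is one with probability $\pi=(\xi\mu+k)/(\xi+r)$. The beta-binomial variance formula gives

$$\mathrm{Var}(p_i\mid\mathcal T)=\pi(1-\pi)\frac{(L-r)(L+\xi)}{L^2(\xi+r+1)}.\tag{5}$$

**Lemma 6** (Change of prior). *Let $P$ and $Q$ be the joint laws of cohort and transcript under $\mathsf U(\mu,0)$ and $\mathsf U(\mu,\xi)$. Let $\chi_i=\mu$ if the first label revealed in task $i$ is zero, and $\chi_i=1-\mu$ otherwise. Every honest procedure satisfies*

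$$\mathbb E_P\big[\Lambda\,Q(\theta\notin I\mid\mathcal T)\big]\le\alpha,\qquad\Lambda=\exp\Big\{-\xi\sum_i\chi_i(r_i-1)_+\Big\}.$$

*Proof.* First labels have the same law under both priors. After $r\ge1$ equal labels in task $i$, the next agrees with $P$-probability one and with $Q$-probability
$$1-\frac{\xi\chi_i}{\xi+r}\ge\frac{1+\xi-\xi\chi_i}{1+\xi}\ge e^{-\xi\chi_i}.$$
The last step holds because $\log$ is 1-Lipschitz on $[1,\infty)$. So the $Q$-law of $\mathcal T$ dominates $\Lambda$ times its $P$-law. Honesty gives $Q(\theta\notin I)\le\alpha$. □

## B UPPER BOUNDS IN THEOREMS 1 AND 2

Let $\zeta=\ell$ for the adaptive design and $\zeta=\ell/a$ for the fixed one, and put $\delta=\delta_\omega(\zeta)$. Assume first that $n\le2M$.

**Feasibility.** If $\delta\le1/2$, equality holds in (1). Then $q=t+s\ge\zeta/\delta-1\ge\zeta/(2\delta)$ and $h\ge M/2$. If $\delta>1/2$, then $h=\min\{M,n\}$. In both cases

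$$q\ge0,\qquad n/4\le h\le n,\qquad j\le2\delta h.\tag{6}$$

At most $h+q=n$ labels are read, and $s=0$ when $\omega=0$.

**Coverage.** For the analysis, draw an independent second label $X_i'$ in every task of $H$. For $c\in\{0,1\}$, let $D_c$ count the tasks with $X_i=c\ne X_i'$. Given $H$, each $D_c$ is a sum of independent Bernoulli variables with total mean $V_H=\sum_{i\in H}p_i(1-p_i)$. Let $D\le k$ be the count $D_c$ for the rarer label. Consider five statements.

1. $|\sum_H(X_i-p_i)|\le\sqrt{2xV_H}+2x/3$. By (F1) given $H$, this fails with probability at most $2e^{-x}$.
2. $|\sum_H(p_i-\theta)|\le\sqrt{2xj\sigma^2}+2x/3$. The sums over $H$ and its complement are opposite, and the $p_i$ have population variance at most $\sigma^2$. By (F1) for the smaller set, this fails with probability at most $2e^{-x}$.
3. $h\sigma^2\le2(k+x)$. The two first-round label counts have means $h\theta$ and $h(1-\theta)$, both at least $h\sigma^2$. By (F2) for each, this fails with probability at most $2e^{-x}$.
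4. $V_H\le2(D+x)$. By (F2) for $D_0$ and $D_1$, this fails with probability at most $2e^{-x}$.
5. $D\le\widehat D$. This is trivial if $q'=0$. Otherwise condition on $H$ and all $X_i,X_i'$. Then $d$ is hypergeometric with mean $q'D_A/|A|$, where $D_A$ counts the disagreeing tasks in $A$ and $D\le D_A\le D_0+D_1$. By (F2), the statement fails with probability at most $e^{-x}$.

All five hold with probability at least $1-9e^{-x}=1-\alpha$, and together they place $\theta$ in (3). This argument applies to every cohort.

**Width.** Let $\sigma^2\le a$. Then $\mathbb Ek\le h\min\{\theta,1-\theta\}\le2ha$, and $x\le3\ell$. If $\delta>1/2$, then $\mathbb E\widehat D\le\mathbb Ek\le4ha\delta$.

If $\delta\le1/2$, the bound $q\ge\zeta/(2\delta)$ gives $\mathbb E|A|/q\le4ha\delta/\ell$ for both designs. When $A$ is empty, $\widehat D=0$. Otherwise $|A|/q'\le1+|A|/q$, and $|A|d/q'$ has conditional mean $D_A$. Therefore
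$$\mathbb E\widehat D\le2\,\mathbb E(D_0+D_1)+2x\big(1+\mathbb E|A|/q\big)\le4hv+2x+24ha\delta .$$
By (6), $\mathbb E[j(k+x)/h]\le4ha\delta+2x$. Jensen's inequality in (3) now gives $\mathbb E|I|\lesssim\mathcal R(a,v,\delta)$. The adaptive design does not use $a$, so for it we may take $a=\sigma^2$.

**Budgets above $2M$.** The virtual cohort has the same $\theta$ and $v$, and $n/4\le M'\le n/2$. Its parameter $\delta'$ satisfies $a\delta'\le\ell/M'$ for both designs. The bound just proved gives $\mathbb E|I|\lesssim\mathcal R(a,v,0)$. Every real task is observed. □

## C LOWER BOUNDS IN THEOREMS 1 AND 2

Keep $\zeta$ and $\delta$ as in Appendix B. Fix an honest procedure of the relevant type, and let $W$ be its largest expected width on $\{\sigma^2\le a,\ v\le b\}$. With $C_1$ a large numerical constant, we prove that

- $W\gtrsim\min\{1,\ell/n\}$ always;
- $W\gtrsim\sqrt{b\ell/n}$ if $nb\ge C_1\ell$;
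- $W\gtrsim\sqrt{a\delta\ell/n}$ if $na\delta\ge C_1\ell$.

These suffice, because a square-root term whose condition fails is at most $\sqrt{C_1}\,\ell/n$.

### C.1 The term $\ell/n$

The all-zero cohort lies in every class; call its law $\mathbb P_0$. Compare it with a prior that places $k$ ones uniformly on the grid. On every all-zero transcript the likelihood ratio is at least $\rho_k=\prod_{i=0}^{k-1}\{1-n/(N-i)\}$. Honesty gives $\mathbb P_0(0\notin I)\le\alpha$ and $\mathbb P_0(k/N\notin I)\le\alpha/\rho_k$. Hence
$$W\ge(1-\alpha-\alpha/\rho_k)\,k/N.$$

Since $\rho_1\ge1/3$, we get $W\ge1/(5N)$. Next take $k=\lfloor(N/6)\min\{1,\ell/n\}\rfloor$. For $i<k$ we have $n/(N-i)\le6n/(5N)\le4/5$, and $1-y\ge e^{-5y/2}$ on $[0,4/5]$. Thus $\rho_k\ge e^{-3kn/N}\ge\sqrt\alpha$, which gives $W\ge k/(5N)$. Together, $W\ge\min\{1,\ell/n\}/60$.

### C.2 Block priors

Take as *units* either the $N$ labels or the $M$ tasks, and suppose there are $U\ge3n/2$ of them. Form $\lfloor3n/2\rfloor$ disjoint blocks of $g=\lfloor2U/(3n)\rfloor\ge U/(3n)$ units. Give all labels in a block one common Bernoulli$(\beta/10)$ bit, independently across blocks, and set leftover labels to zero. Here $\beta\le1/4$ and $n\beta\ge C_1\ell$.

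At least $\lfloor n/2\rfloor$ blocks are never queried. Given $\mathcal T$, $U\theta/g$ is thus a sum of independent bits with variance at least $n\beta/60$. Lemma 5 and honesty give
$$\mathbb P\big(|I|\le c\sqrt{\beta\ell/n}\big)\le\alpha^{9/10}<0.24$$
for a numerical $c>0$. Markov's inequality gives $\mathbb P(\theta>\beta)\le0.1$. Hence some cohort in the support has $\theta\le\beta$ and expected width at least $0.66\,c\sqrt{\beta\ell/n}$.

With labels as units and $\beta=b$, this cohort has $v\le\sigma^2\le b\le a$, which proves the second bound. With tasks as units and $\beta=a$, it is pure with $\sigma^2\le a$, which proves the third bound when $n\le2M/3$.

### C.3 The certification term

If $n\ge2M$, then $na\delta\le n\ell/t\le2\ell$ and the third bound is vacuous. So let $2M/3<n<2M$ and $na\delta\ge C_1\ell$. Use Lemma 6 with $\mu=a/10$ and $\xi=\delta/10$. Define
$$E=\{|I|\le c\sqrt{a\delta\ell/M}\},\qquad F=\{z\le\omega M\delta\},$$
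where $c>0$ is a small numerical constant.

*Many omissions.* The event $F^c$ is empty if $\omega=0$. Otherwise, on $F^c$ the $P$-posterior variance of $M\theta$ is at least $M\delta\mu/2$. Lemma 5 and honesty give $P(E\cap F^c)\le\alpha^{9/10}<0.24$.

*Few omissions.* At least $M/3$ tasks have $r_i\le\min\{2,L-1\}$. This follows from $n<2M$ if $L\ge3$, and from $n\le4M/3$ if $L=2$. For these tasks $\pi(1-\pi)\ge\xi\mu/6$, and (5) gives $Q$-posterior variance at least $\xi\mu/72$. So $\mathrm{Var}_Q(M\theta\mid\mathcal T)\gtrsim Ma\delta$. By Lemma 5, $Q(\theta\notin I\mid\mathcal T)\ge\alpha^{1/10}$ on $E$. Lemma 6 then gives
$$P(E,\ \Lambda\ge\alpha^{1/10})\le\alpha^{8/10}<0.28 .$$

It remains to control $\Lambda$ on $F$. For Theorem 1, (1) and (4) give
$$-\log\Lambda\le\xi(t+\omega M\delta)\le\ell/10$$
on all of $F$. For Theorem 2, the $r_i$ are independent of the labels, and $\mathbb E_P\chi_i=2\mu(1-\mu)$ for each observed task. Conditional on any design in $F$,
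$$\mathbb E_P(-\log\Lambda)\le2\mu\xi(t+\omega M\delta)\le a\zeta/50=\ell/50 .$$
In both cases $P(F,\ \Lambda<\alpha^{1/10})\le0.2$.

Finally, $P(\theta>a)\le0.1$. With $P$-probability at least $1-0.24-0.28-0.2-0.1=0.18$, the cohort is in the class and $E$ fails. Hence $W\ge0.18\,c\sqrt{a\delta\ell/M}$. □

## D PROOF OF THEOREM 3

### D.1 The limit problem at finite scale

Put $u^2=m^2/(t+\omega m)$. Since $M\le m^2\le2M$, in both parts of the theorem $u\to\infty$ and $u^2=o(M)$. Define
$$f_y(s,w)=e^{-y(t+s)/m^2}\,\Psi\big(w/\sqrt{y+s}\big).$$
Let $G_\beta$ be the infimum of $\mathbb Ew$ over nonnegative random pairs $(s,w)$ with $\sup_{y>0}\mathbb Ef_y(s,w)\le\beta$, where we require $s\equiv0$ if $\omega=0$.

If $\omega=1$, rescaling gives $G_\beta=\sqrt m\,\Gamma_\beta(t/m)$. If $\omega=0$, convexity of $\Psi$ on $[0,\infty)$ lets us replace $w$ by its mean $cu$. Substituting $x=c/\sqrt\lambda$ shows that

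$$e^{-\lambda}\Psi(c/\sqrt\lambda)\le\beta\ \text{ for all }\lambda>0\quad\Longleftrightarrow\quad c\ge\gamma_\beta .\tag{7}$$

With $\lambda=y/u^2$, this gives $G_\beta=\gamma_\beta u$. In view of Proposition 4(i), the theorem follows from

$$M\,W_\omega(\tfrac14,0)=G_\alpha+o(u).\tag{8}$$

We need three elementary facts. First,

$$t+\omega u^2\ge(t+\omega m)/2=m^2/(2u^2),\tag{9}$$

as one sees by separating $t\ge m$ from $t<m$.

Second, (9) shows that $f_y(\omega u^2,w)\le e^{-y/(2u^2)}\Psi(w/\sqrt{y+u^2})$. So $G_\beta\le C_\beta u$, with $C_\beta$ depending only on $\beta$. Mixing feasible pairs shows that $G_\beta$ is convex in $\beta$, and it is nonnegative and nonincreasing. Hence

$$|G_\beta-G_\alpha|\le C'_\alpha|\beta-\alpha|\,u\qquad(3\alpha/4\le\beta<1).\tag{10}$$

Third, adding an independent $N(0,B)$ variable and applying Chebyshev's inequality gives, for $A,\epsilon>0$ and $B\ge0$,

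$$\Psi\big((w+\epsilon)/\sqrt{A+B}\big)\le\Psi\big(w/\sqrt A\big)+B/\epsilon^2.\tag{11}$$

Fix a small $\eta>0$ and put $s_0=\eta^3u^2$. By (9), $t+\omega s_0\ge\eta^3m^2/(2u^2)\to\infty$. Below, $o(1)$ is taken with $\eta$ fixed and is uniform over procedures, cohorts and transcripts.

### D.2 Lower bound

Take any honest procedure, let $P$ correspond to $\mathsf U(1/2,0)$, and put $w=M|I|$. Let $y_1=2\eta^{-3}u^2\ell=o(M)$. For $0<y\le y_1$, let $Q$ correspond to $\mathsf U(1/2,\xi)$ with $\xi=2y/m^2=o(1)$. By (4), $\Lambda\ge e^{-y(t+z)/m^2}$.

By (5), an omitted task has $Q$-posterior variance at least $1/\{4(1+\xi)\}$. A task observed exactly once has posterior variance
$$\frac{\xi(L-1)(L+\xi)}{4L^2(1+\xi)^2}\ge\frac{y}{4M(1+\xi)^2}.$$
By (4), at least $M-t-2z$ tasks are observed exactly once. So $V=\mathrm{Var}_Q(M\theta\mid\mathcal T)$ satisfies
$$4V\ge\frac{z(1-2y/M)+y(1-t/M)}{(1+\xi)^2}\ge(1-o(1))(y+z),$$
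uniformly in $y\le y_1$.

Among intervals of a given length, the centered one has the largest normal probability. Also $\sup_{x\ge0}|\Psi(cx)-\Psi(x)|\to0$ as $c\to1$. Hence (F3) and Markov's inequality yield
$$Q(\theta\notin I\mid\mathcal T)\ge\Psi\Big(\frac{w+\eta u}{\sqrt{4V}}\Big)-\frac2{\eta u}\ge\Psi\Big(\frac{w+\eta u}{\sqrt{y+z}}\Big)-o(1).$$
Lemma 6 gives $\mathbb E_Pf_y(z,w+\eta u)\le\alpha+o(1)$, uniformly in $y\le y_1$.

Now consider the pair $(z+\omega s_0,\ w+2\eta u)$ under $P$. For $y\le y_1$, (11) bounds its expected $f_y$ by $\alpha+\eta+o(1)$. For $y>y_1$, the exponential factor alone is at most $e^{-\eta^3y/(2u^2)}\le\alpha$. For large $M$ the pair is therefore feasible at level $\alpha+2\eta$. Since $P$ is supported on pure cohorts,

$$M\,W_\omega(\tfrac14,0)\ge G_{\alpha+2\eta}-2\eta u.\tag{12}$$

### D.3 Upper bound

**Truncation.** Choose $(s,w)$ feasible at level $\alpha-4\eta$, with $\mathbb Ew\le G_{\alpha-4\eta}+\eta u$. Put
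$$s_1=m^2\log(1/\eta)/s_0=o(M),\qquad s'=\min\{s,s_1\}+\omega s_0,\qquad w'=w+\eta u .$$
With the convention $\Psi(w'/0)=0$, we claim that

$$\mathbb Ef_y(s',w')\le\alpha-2\eta\qquad\text{for all }y\ge0.\tag{13}$$

Let $y\ge s_0$. If $s\le s_1$, then (11) gives $f_y(s',w')\le f_y(s,w)+\eta$. If $s>s_1$, then $f_y(s',w')\le e^{-s_0s_1/m^2}=\eta$.

Let $y<s_0$. For every $y'>0$ we have $y+s'\le y'+s+2s_0$, so (11) gives
$$f_y(s',w')\le\Psi\big(w/\sqrt{y'+s}\big)+2\eta\le f_{y'}(s,w)+\big(1-e^{-y'(t+s)/m^2}\big)+2\eta .$$
Take expectations and let $y'\downarrow0$, using dominated convergence. This proves (13).

**Design.** Draw $(s',w')$, and set
$$\pi_0=\frac{s'}{M+s'},\qquad\pi_2=\frac{(1-\eta)(t+s')}M .$$
Both are $o(1)$. Independently for each task, plan no label with probability $\pi_0$, a uniform ordered pair of distinct labels with probability $\pi_2$, and one uniform label otherwise.

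Given $s'$, the planned count has variance at most $2(t+s')$. For large $M$ its mean is
$$n-\eta(t+s')+\frac{s'^2}{M+s'}\le n-\frac\eta2(t+s').$$
Since $t+s'\ge t+\omega s_0\to\infty$, Chebyshev's inequality shows that the plan exceeds $n$ with probability $o(1)$. If it does, read one label per task and report $\{0\}$. This is a fixed design that obeys the hard budget, and it covers every task when $\omega=0$.

Otherwise carry out the plan. Let $X_i$ be the first label of task $i$. Use the inverse-probability terms $U_i=(X_i-\frac12)/(1-\pi_0)$ for observed tasks and $U_i=0$ for omitted ones. Report $[0,1]$ if some pair disagrees. If none does, report
$$\frac12+\frac1M\sum_iU_i\ \pm\ \frac{w'+\eta u}{2M},$$
with endpoints clipped to $[0,1]$. On every pure cohort, $M\,\mathbb E|I|\le G_{\alpha-4\eta}+3\eta u$.

**Coverage.** Fix any cohort, put $y=4Mv$, and condition on $(s',w')$. We analyze the plan as though it were always carried out, which changes probabilities by $o(1)$. For large $M$, the $U_i$ are independent with $|U_i|\le1$, $\mathbb EU_i=p_i-\frac12$, and
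$$\sum_i\mathrm{Var}\,U_i=\frac{M}{4(1-\pi_0)}-\sum_i\Big(p_i-\frac12\Big)^2=\frac{y+s'}4 .$$
Task $i$ shows a disagreement with probability $d_i=2\pi_2Lp_i(1-p_i)/(L-1)$. Thus
$$\lambda:=\sum_id_i=(1-\eta)\,y(t+s')/m^2,$$
and the probability of no disagreement is at most $e^{-\lambda}$.

Conditional on no disagreement, the tasks remain independent, and the law of $U_i$ changes by at most $d_i$ in total variation. The conditional and unconditional sums can therefore be coupled with expected distance at most $2\lambda$. Combine this with (F3) for $\beta=2$ and Markov's inequality. The probability of missing $\theta$ is at most
$$e^{-\lambda}\Big\{\Psi\Big(\frac{w'}{\sqrt{y+s'}}\Big)+\frac{4(1+\lambda)}{\eta u}\Big\}\le f_y(s',w')+\eta+\frac4{\eta u}.$$
Here we used $(1+\lambda)e^{-\lambda}\le1$ and $g^{1-\eta}\le g+\eta$ for $g\in[0,1]$. By (13), total noncoverage is at most $\alpha-\eta+o(1)$, uniformly over cohorts. The procedure is thus honest for all large $M$, and

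$$M\,W^{\rm fix}_\omega(\tfrac14,0)\le G_{\alpha-4\eta}+3\eta u.\tag{14}$$

Since $\eta$ is arbitrary, (10), (12) and (14) prove (8). □

## E PROOF OF PROPOSITION 4

Letting $y\downarrow0$ in (2), Fatou's lemma shows that every feasible pair also satisfies

$$\mathbb E\big[\Psi(R/\sqrt S);\ S>0\big]\le\alpha.\tag{15}$$

As in D.1, $\Gamma_\alpha(\tau)$ and $\gamma_\alpha$ are finite and convex in $\alpha$, hence continuous on $(0,1)$.

**(i)** Put $\kappa=(1+\tau)^{-1/2}$. Then $\tau+\kappa^2\ge1/(2\kappa^2)$, so $S=\kappa^2$, $R=C_\alpha\kappa$ is feasible for a suitable $C_\alpha$.

For the lower bound, take $0<\eta<1$ and $E=\{R\le\eta^2\kappa\}$. Inequality (15) and the constraint at $y=\eta^2\kappa^2$ give, respectively,
$$\Psi(\eta)\,\mathbb P(E,\ S\ge\eta^2\kappa^2)\le\alpha,\qquad e^{-\eta^2}\Psi(\eta)\,\mathbb P(E,\ S<\eta^2\kappa^2)\le\alpha .$$
Hence $\mathbb ER\ge\eta^2\kappa\{1-2\alpha e^{\eta^2}/\Psi(\eta)\}$. If $\alpha<1/2$, the bracket is positive for small $\eta$.

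If $\alpha>1/2$, let $(S,R)$ equal $(0,\eta)$ or $(A,0)$ with equal probability. The expectation in (2) is at most $\frac12\Psi(\eta/\sqrt y)+\frac12e^{-Ay}$, whose supremum over $y$ tends to $1/2$ as $A\to\infty$. So $\Gamma_\alpha\le\eta/2$ for every $\eta>0$. Continuity covers $\alpha=1/2$.

**(ii)** Fix $\beta<\alpha$ and $\tau>0$. Let $(S,R)=(A,0)$ with probability $\beta$, and $(0,\gamma_{\beta/(1-\beta)}/\sqrt\tau)$ otherwise. Each atom contributes at most $\beta$ to the constraint, the second by (7). The second contribution is below $\alpha-\beta$ for all $y$ below some $y_0>0$. For large $A$, the first is below $\alpha-\beta$ for all $y\ge y_0$. So the pair is feasible. Letting $\beta\uparrow\alpha$ gives $\sqrt\tau\,\Gamma_\alpha(\tau)\le(1-\alpha)\gamma_{\alpha/(1-\alpha)}$.

Conversely, take feasible pairs along a sequence $\tau\to\infty$ with $\sqrt\tau\,\mathbb ER\to c<\infty$. Since $\Psi(x)\ge1-x$, (15) gives
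$$\mathbb P(S>\tau^{-1/2})\le\alpha+\tau^{1/4}\,\mathbb ER=\alpha+o(1).$$
Enlarging the probability space if necessary, choose an event $B\subseteq\{S\le\tau^{-1/2}\}$ with probability $p\to1-\alpha$. Restrict the constraint at $y=\lambda/\tau$ to $B$ and apply Jensen's inequality:
$$p\,e^{-\lambda-o(1)}\,\Psi\Big(\frac{\sqrt\tau\,\mathbb ER}{p\sqrt\lambda}\Big)\le\alpha .$$
Pass to the limit for each $\lambda>0$. By (7), $c/(1-\alpha)\ge\gamma_{\alpha/(1-\alpha)}$.

**(iii)** Write $S=s\sqrt\ell$ and $R=r\ell^{3/4}$, and replace $y$ by $y\sqrt\ell$. With $q=\nu+s$, the integrand of (2) becomes $e^{-\ell yq}\,\Psi\big(r\sqrt{\ell/(y+s)}\big)$. Define
$$J(s,r,y)=yq+\frac{r^2}{2(y+s)} .$$
The arithmetic–geometric mean inequality gives $J\ge r\sqrt{2q}-sq$. For the minimizing $q$ and $r=\phi(\nu)$, this lower bound equals one. Since $\Psi(x)\le e^{-x^2/2}$, this deterministic pair is feasible. So $\Gamma_\alpha(\nu\sqrt\ell)\le\phi(\nu)\ell^{3/4}$.

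For the converse, fix $0<r<\phi(\nu)$ and let $s_*>0$ solve $s_*(\nu+s_*)=1$. Evaluating the objective at $q=\nu+s_*$ shows that $r^2<2s_*$. There are three cases.

- If $s\ge s_*$, then $J(s,r,0)\le r^2/(2s_*)<1$.
- If $s\le s_*$ and $q>0$, take $y=(1-sq)/(2q)$. Since $r^2<(1+sq)^2/(2q)$, we get $J=(1-sq)/2+r^2q/(1+sq)<1$.
- If $q=0$, then $J<1$ for large $y$.

By continuity in $s$ and compactness of $[0,s_*]$, there are $\epsilon>0$ and $y_1,\dots,y_k\ge0$ such that $\min_iJ(s,r,y_i)\le1-\epsilon$ for every $s\ge0$. Here $J(0,r,0)=\infty$.

Add the $k$ corresponding constraints, using (15) for $y_i=0$. The standard bound $\Psi(x)\ge ce^{-x^2/2}/(1+x)$ gives
$$\mathbb P(R\le r\ell^{3/4})\,\frac{c\,e^{-(1-\epsilon)\ell}}{1+\sqrt{2\ell}}\le ke^{-\ell}.$$
This probability therefore tends to zero uniformly over feasible pairs, so $\mathbb ER\ge(1-o(1))\,r\ell^{3/4}$. Now let $r\uparrow\phi(\nu)$.

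Finally, the derivative of the objective defining $\phi$ has the sign of $3q^2-\nu q-1$. This gives the stated minimizer, which exceeds $\nu$ exactly when $\nu<1/\sqrt2$. □
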